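\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}

\title{\bfseries An Elementary Proof of the Uniform Expansion behind Robust Tests for Heteroskedasticity in Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Feng and Song (2026), according to which their third-order $U$-process for testing constant conditional variance is uniformly within $o_p(n^{-1/2})$ of an average of independent terms. The proof uses no Hoeffding decomposition, entropy bound or chaining. It splits the remainder into three terms. One is negligible in absolute value, and the other two are controlled, conditionally on the covariates, by Doob's inequality and a random split of the sample. Four error moments suffice, and the bandwidth need not undersmooth. The same splitting covers fixed alternatives, local alternatives and the multiplier bootstrap expansion.
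\end{abstract}

\section{Introduction}\label{sec:intro}

Cumulating centered squared residuals over the covariate space is an established way to check whether a regression has constant conditional variance \citep{ZFN2001}. When the residuals come from a kernel smoother, each of them depends on the whole sample. The main theoretical task is then to show that this dependence is negligible at the root-$n$ scale, uniformly over the sets on which the residuals are cumulated.

In the model
\[
Y=m(X)+\varepsilon,\qquad \E[\varepsilon\mid X]=0,
\]
\citet{FS2026} base tests of this kind on a density-weighted third-order $U$-process $\hat T_n$. Their tests allow the higher conditional moments of $\varepsilon$ to depend on $X$. Their main result, Theorem~3.1, states that under homoskedasticity $\hat T_n$ differs from an average $T_n^0$ of independent terms by $o_p(n^{-1/2})$ in the supremum norm. Our aim is to prove this theorem from first principles.

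Feng and Song place their proofs in a supplement that is not part of the arXiv version, and we have not seen it. Their text points to a Hoeffding decomposition in the manner of \citet{DGM2001}. For an asymmetric kernel of order three, this route produces a mean and seven projections, each depending on the bandwidth and each to be controlled uniformly. The degenerate projections call for a maximal inequality for $U$-processes, such as Proposition~4 of \citet{DGM2001} or the inequalities that \citet{Sherman1994} derives by symmetrization and chaining.

Two neighboring results on squared kernel residuals also rely on substantial machinery. \citet{TJGZ2018} treat partially linear models through the $U$-process theory of \citet{NP1987}. \citet{MN2019}, who allow dependent data, first obtain uniform rates for the kernel estimator and its derivatives, and then study an empirical process indexed by a H\"older ball. That approach uses a differentiable kernel and trims regions of low density. Neither is available in the setting of Feng and Song.

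Our argument rests on three observations. First, the assumption $na^{2q}\to\infty$, where $a$ is the bandwidth and $q$ the dimension, says precisely that the smoothing variance $(na^q)^{-1}$ is $o(n^{-1/2})$. The squared smoothing error and the diagonal terms can therefore be bounded in absolute value. Second, given the covariates, what remains consists of two sums in which an independent centered variable multiplies an affine function of the other variables. Third, once the covariates are fixed, the supremum over lower orthants is a maximum of multiparameter partial sums, to which Doob's inequality applies. The complete proof, lemmas included, occupies Sections~\ref{app:lemmas} and~\ref{app:main}. Its only outside tools are the law of large numbers and the inequalities of Doob, Jensen, Markov and Minkowski.

The individual devices are known, and our contribution is to show that they suffice. Lemma~\ref{lem:max} combines the inequality of \citet{Wichura1969} and \citet{Cairoli1970} with decoupling by a random subset \citep{BT1987,RV2013}. The bias bound in Lemma~\ref{lem:kernel} is a mean-square form of one in \citet{Robinson1988}. Both lemmas are proved in full. Feng and Song use identity \eqref{eq:square} below for computation, and they note the order of the diagonal terms. The insensitivity of squared residuals to first-order smoothing bias is familiar from \citet{FY1998}. Conditioning in order to reduce a residual cross term to an in-sample mean squared error appears, for a scalar statistic, in \citet{SP2020}.

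Section~\ref{sec:statistics} recalls the testing problem, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} comments on the scope of the method. All proofs are in Appendix~\ref{app}.

\section{Hypotheses and Test Statistics}\label{sec:statistics}

\subsection{The Hypotheses}

Let $W_i=(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $W=(Y,X)$, where $n\ge3$, $Y$ is real and $X\in\R^q$ has Lebesgue density $f$. Put $m(X)=\E[Y\mid X]$ and $\varepsilon=Y-m(X)$. The null hypothesis is
\[
H_0:\ \E[\varepsilon^2\mid X]=\sigma^2\quad\text{a.s.\ for a constant }\sigma^2\in(0,\infty),
\]
and $H_1$ is its negation. We abbreviate $f_i=f(X_i)$, $m_i=m(X_i)$ and $I_i(x)=1(X_i\le x)$, with inequalities between vectors read coordinatewise.

\subsection{Test Statistics}

Take a product kernel $K(z)=\prod_{j=1}^qk(z_j)$ and a bandwidth $a=a(n)>0$. Define the weights
\[
w_{ij}=\frac{1}{(n-1)a^q}K\Big(\frac{X_i-X_j}{a}\Big)\quad(i\ne j),\qquad w_{ii}=0,
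\]
so that $\hat f_i=\sum_jw_{ij}$ is the leave-one-out density estimator. With sums over ordered pairs $(j,\ell)$, let
\[
A_i=\sum_{j\ne\ell}w_{ij}w_{i\ell}(Y_i-Y_j)(Y_i-Y_\ell),\qquad
B_i=\sum_{j\ne\ell}w_{ij}w_{i\ell}.
\]
In this notation the variance estimator, centering function and test process of \citet{FS2026} are
\begin{gather*}
\hat\sigma^2=\frac{\sum_iA_i}{\sum_iB_i},\qquad
\hat r(x)=\frac{\sum_iB_iI_i(x)}{\sum_iB_i},\\
\hat T_n(x)=\frac{n-1}{n(n-2)}\sum_{i=1}^n(A_i-\hat\sigma^2B_i)I_i(x).
\end{gather*}
They are defined when $\sum_iB_i\ne0$, an event whose probability will be shown to tend to one. The test statistics are
\[
\widehat{CvM}_n=\sum_{i=1}^n\hat T_n(X_i)^2,\qquad
\widehat{KS}_n=\sup_x|n^{1/2}\hat T_n(x)|.
\]

We record two exact identities. Adding and subtracting the terms with $j=\ell$ gives
\begin{equation}\label{eq:square}
A_i=\Big\{\sum_jw_{ij}(Y_i-Y_j)\Big\}^2-\sum_jw_{ij}^2(Y_i-Y_j)^2,\qquad
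B_i=\hat f_i^2-\sum_jw_{ij}^2.
\end{equation}
Moreover, for every real $s$,
\begin{equation}\label{eq:center}
\frac{n-2}{n-1}\hat T_n(x)=\frac1n\sum_{i=1}^n(A_i-sB_i)\{I_i(x)-\hat r(x)\}.
\end{equation}
Indeed, the right side does not depend on $s$ because $\sum_iB_i\{I_i(x)-\hat r(x)\}=0$, and the identity holds at $s=\hat\sigma^2$ because $\sum_i(A_i-\hat\sigma^2B_i)=0$.

\section{Asymptotic Theory}\label{sec:theory}

The proposition, corollary and theorems below carry the numbers of their counterparts in \citet{FS2026}.

\subsection{Basic Assumptions}

The assumptions involve two classes that go back to \citet{Robinson1988}. For an integer $L\ge1$, a function $k$ belongs to $\mathcal K_L$ if it is even and of bounded variation, $|k(u)|\le C/(1+|u|^{L+1+\epsilon})$ for some $C,\epsilon>0$, $\int k=1$, and $\int u^jk(u)\,du=0$ for $1\le j\le L-1$.

For $\beta>0$, a function $g$ on $\R^q$ belongs to $\mathcal F_\beta^\alpha$ if it is $\lceil\beta\rceil-1$ times continuously differentiable and, for some $\varrho>0$ and some finite measurable function $D$,
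\[
|g(u+h)-P_{g,u}(h)|\le D(u)\|h\|^\beta\qquad\text{for all $u$ and all }\|h\|<\varrho.
\]
Here $P_{g,u}$ is the Taylor polynomial of $g$ at $u$ of degree $\lceil\beta\rceil-1$, including its constant term. It is further required that $D(X)$ and the coefficients of $P_{g,X}$ have finite $\alpha$th moments, or be essentially bounded if $\alpha=\infty$.

\begin{description}
\item[Assumption 1.] $f\in\mathcal F_\lambda^\infty$ with $\lambda>0$.
\item[Assumption 2.] $m\in\mathcal F_\tau^2$ with $\tau>0$.
\item[Assumption 3.] $k\in\mathcal K_L$ with $L=\lceil\lambda\rceil+\lceil\tau\rceil-1$.
\item[Assumption 4.] $na^{2q}\to\infty$ and $na^{4\eta}\to0$, where $\eta=\min(\lambda+1,\tau)$.
\item[Assumption 5.] $\E\varepsilon^4<\infty$.
\end{description}

\begin{remark}[Comparison of Assumptions]
Each assumption is implied by the one with the same number in \citet{FS2026}. They require in addition that $\lambda>q-1$, $\tau>q$, $m\in\mathcal F_\tau^4$, $na^{2\eta}\to0$ and $\E|\varepsilon|^{4+\delta}<\infty$ for some $\delta>0$. The bandwidth $a\asymp n^{-1/(2\eta+q)}$, which balances the squared bias $a^{2\eta}$ against the variance $(na^q)^{-1}$, violates their condition. It satisfies Assumption~4 whenever $\eta>q/2$.
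\end{remark}

\begin{proposition}\label{prop}
Let Assumptions 1--5 and $H_0$ hold. Then
\[
\hat\sigma^2-\sigma^2=\frac{1}{\E f^2(X)}\,\frac1n\sum_{i=1}^nf_i^2(\varepsilon_i^2-\sigma^2)+o_p(n^{-1/2}).
\]
\end{proposition}

\subsection{Asymptotic Null Distributions}

Set
\[
r(x)=\frac{\E[f^2(X)1(X\le x)]}{\E f^2(X)},\qquad
\xi_x(W)=f^2(X)(\varepsilon^2-\sigma^2)\{1(X\le x)-r(x)\},
\]
and $T_n^0(x)=n^{-1}\sum_i\xi_x(W_i)$. The main theorem is the following.

\begin{theorem}\label{th:main}
Let Assumptions 1--5 and $H_0$ hold. Then
\[
\sup_{x\in\R^q}\big|\hat T_n(x)-T_n^0(x)\big|=o_p(n^{-1/2}).
\]
\end{theorem}

Since $T_n^0$ involves no smoothing, the null distributions follow from the usual functional central limit theorem for independent observations.

\begin{corollary}\label{cor}
Let Assumptions 1--5 and $H_0$ hold. Then $n^{1/2}\hat T_n\Rightarrow\mathbb G$ in $\ell^\infty(\R^q)$, where $\mathbb G$ is a tight centered Gaussian process with covariance
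\[
\E\big[f^4(X)\{\mu_4(X)-\sigma^4\}\{1(X\le x)-r(x)\}\{1(X\le z)-r(z)\}\big]
\]
and $\mu_4(X)=\E[\varepsilon^4\mid X]$. In addition,
\[
\widehat{CvM}_n\xrightarrow{d}\int\mathbb G(x)^2f(x)\,dx,\qquad
\widehat{KS}_n\xrightarrow{d}\sup_x|\mathbb G(x)|.
\]
\end{corollary}

\subsection{Asymptotic Behavior under Alternatives}

Put $\sigma_*^2=\E[f^2(X)\varepsilon^2]/\E f^2(X)$ and $T(x)=\E[f^2(X)(\varepsilon^2-\sigma_*^2)1(X\le x)]$.

\begin{theorem}\label{th:fixed}
Let Assumptions 1--5 and $H_1$ hold. Then $\sup_x|\hat T_n(x)-T(x)|=o_p(1)$.
\end{theorem}

The local alternatives are
\[
H_{1n}:\ \E[\varepsilon^2\mid X]=\sigma^2+n^{-1/2}\pi(X),\qquad \E\pi^2(X)<\infty.
\]
As in \citet{FS2026}, it is part of this hypothesis that $f$, $m$ and $\mu_4$ do not change with $n$ and that $\sup_n\E|\varepsilon|^{4+\delta}<\infty$ for some $\delta>0$. The last condition is used only in the central limit theorem for $T_n^0$.

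\begin{theorem}\label{th:local}
Let Assumptions 1--5 and $H_{1n}$ hold. Then $n^{1/2}\hat T_n\Rightarrow\mathbb G+\Pi$ in $\ell^\infty(\R^q)$, where $\Pi(x)=\E[f^2(X)\pi(X)\{1(X\le x)-r(x)\}]$.
\end{theorem}

\subsection{Multiplier Bootstrap Approximation}

Let $V_1,V_2,\dots$ be bounded i.i.d.\ multipliers, independent of the data, with $\E V_i=0$ and $\E V_i^2=1$. The bootstrap process of Feng and Song and its linear counterpart are
\begin{gather*}
\hat T_n^*(x)=\frac{n-1}{n(n-2)}\sum_{i=1}^nV_i(A_i-\hat\sigma^2B_i)\{I_i(x)-\hat r(x)\},\\
T_n^{0*}(x)=\frac1n\sum_{i=1}^nV_i\,\xi_x(W_i).
\end{gather*}
Under $H_1$, we read $\sigma_*^2$ for $\sigma^2$ in the definition of $\xi_x$.

\begin{theorem}\label{th:boot}
Let Assumptions 1--5 hold, together with any one of $H_0$, $H_{1n}$ and $H_1$. Then $\sup_x|\hat T_n^*(x)-T_n^{0*}(x)|=o_p(n^{-1/2})$.
\end{theorem}

\section{Concluding Remarks}\label{sec:conclusion}

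The third-order structure of $\hat T_n$ need not be analyzed at all. Beyond a bound on the squared weights, the proof uses two facts about the smoother: the density estimate is consistent at the sample points, and the density-weighted regression estimate has mean squared error $o(n^{-1/2})$. The order structure of lower orthants enters the remainder bound only through the first step of Lemma~\ref{lem:max}. Other families of sets, such as half-spaces, would need a substitute for that step.

\appendix
\section{Proofs}\label{app}

The letter $C$ denotes finite constants that do not depend on $n$.

\subsection{Two Lemmas}\label{app:lemmas}

We use Doob's inequality in the following form: a nonnegative submartingale $M_1,\dots,M_n$ satisfies $\E\max_jM_j^2\le4\E M_n^2$.

\begin{lemma}\label{lem:max}
Fix $x_1,\dots,x_n\in\R^q$. Let $Z_1,\dots,Z_n$ be independent, centered and square integrable, and let $G_i=c_i+\sum_{j\ne i}c_{ij}Z_j$ with constant coefficients. Then
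\[
\E\sup_x\Big|\sum_iZ_iG_i1(x_i\le x)\Big|^2\le4^{q+2}\sum_i\E Z_i^2\,\E G_i^2.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We show by induction on $q$ that
\begin{equation}\label{eq:wichura}
\E\sup_x\Big|\sum_iZ_i1(x_i\le x)\Big|^2\le4^q\sum_i\E Z_i^2.
\end{equation}
For $q=0$ all indicators equal one and the two sides agree. For $q\ge1$, write $x_i=(t_i,y_i)$ with $y_i\in\R^{q-1}$, and relabel so that $t_1\le\dots\le t_n$. The sequence $M_j=\sup_y|\sum_{i\le j}Z_i1(y_i\le y)|$ is a maximum of finitely many absolute values of martingales in one filtration, hence a submartingale. The left side of \eqref{eq:wichura} is at most $\E\max_jM_j^2\le4\E M_n^2$, and the induction hypothesis applies to $M_n$.

\emph{Step 2.} For $S\subset\{1,\dots,n\}$, put
\[
G_i^S=1(i\in S)\Big(2c_i+4\sum_{j\notin S}c_{ij}Z_j\Big).
\]
The average of $G_i^S$ over all $2^n$ subsets is $G_i$. By convexity, it is enough to bound the left side of the lemma with $G_i^S$ in place of $G_i$, for each fixed $S$. Given $(Z_j)_{j\notin S}$, the variables $Z_iG_i^S$, $i\in S$, are independent and centered. Thus \eqref{eq:wichura} gives the bound $4^q\sum_{i\in S}\E Z_i^2\,\E(G_i^S)^2$. Finally, $\E(G_i^S)^2\le16\,\E G_i^2$ by orthogonality.
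\end{proof}

We next collect the direct consequences of the assumptions. The density $f$ is continuous and $f(X)$ is essentially bounded, so $f$ is bounded on $\R^q$. The kernel $K$ is bounded and even, with $\int K=1$ and $\int(1+\|z\|^L)|K(z)|\,dz<\infty$. Since $\eta\le\tau\le L$, every nonconstant monomial of degree less than $\eta$ has integral zero against $K$. Put $\nu_n=(na^q)^{-1}$, so that Assumption~4 reads
\begin{equation}\label{eq:rate}
\nu_n+a^{2\eta}=o(n^{-1/2}).
\end{equation}
We have $|w_{ij}|\le C\nu_n$ and, by a change of variables, $\E[w_{ij}^2\mid W_i]\le C\nu_n/n$. The latter bound also holds given $W_j$, because $w_{ij}=w_{ji}$. Hence
\begin{equation}\label{eq:weights}
\E\sum_jw_{ij}^2\big(1+m_i^2+Y_i^2+Y_j^2\big)\le C\nu_n.
\end{equation}
Define the density-weighted smoothing error
\[
g_i=\sum_jw_{ij}(m_i-Y_j)=\sum_jw_{ij}(m_i-m_j)-\sum_{j\ne i}w_{ij}\varepsilon_j.
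\]

\begin{lemma}\label{lem:kernel}
Under Assumptions 1--5, {\upshape(i)} $\max_i|\hat f_i-f_i|=o_p(1)$, and {\upshape(ii)} $\E g_1^2=o(n^{-1/2})$.
\end{lemma}

\begin{proof}
(i) Given $X_i$, the difference $\hat f_i-\E[\hat f_i\mid X_i]$ is a sum of independent centered terms, each bounded by $C\nu_n$, with total variance at most $C\nu_n$. Expanding the fourth power and summing over $i$ gives
\[
\E\max_i\big|\hat f_i-\E[\hat f_i\mid X_i]\big|^4\le Cn(\nu_n^3+\nu_n^2)\to0.
\]
Almost surely, $|f(X_i+h)-f_i|\le C\|h\|^{\min(\lambda,1)}$ for all $h$. This follows from Assumption~1 for small $h$ and from boundedness of $f$ otherwise. Therefore $\E[\hat f_i\mid X_i]=\int K(z)f(X_i+az)\,dz$ is within $Ca^{\min(\lambda,1)}$ of $f_i$.

(ii) Given $X_1$, the summands of $g_1$ are independent, so $\E\operatorname{Var}(g_1\mid X_1)\le C\nu_n$ by \eqref{eq:weights}. The conditional mean is
\[
\E[g_1\mid X_1]=\int K(z)\phi(az)\,dz,\qquad \phi(h)=\{m_1-m(X_1+h)\}f(X_1+h).
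\]
Take a radius $\varrho\le1$ that serves for both $f$ and $m$. For $\|h\|<\varrho$, write the two factors of $\phi(h)$ as $P_1(h)+e_1$ and $P_2(h)+e_2$, where $P_1$ and $P_2$ are their Taylor polynomials. The polynomial $P_1$ has no constant term. Hence, for a square integrable $M$ not depending on $h$,
\[
|P_1(h)|\le M\|h\|,\qquad |e_1|\le M\|h\|^\tau,\qquad |e_2|\le C\|h\|^\lambda,
\]
and $|\phi-P_1P_2|=|P_1e_2+e_1f(X_1+h)|\le CM\|h\|^\eta$. The coefficients of $P_1P_2$ are square integrable, since those of $P_2$ are bounded. Let $P$ collect the monomials of $P_1P_2$ of degree less than $\eta$. Then
\begin{equation}\label{eq:taylor}
\|\phi(h)-P(h)\|_{L^2}\le C\|h\|^\eta
\end{equation}
for $\|h\|<\varrho$. The same bound holds for $\|h\|\ge\varrho$, because there $\|P(h)\|_{L^2}\le C\|h\|^\eta$ and
\[
\E\phi(h)^2\le2\int\{m(u)^2+m(u+h)^2\}f(u+h)^2f(u)\,du\le4(\sup f)^2\,\E m_1^2.
\]
As $\int K(z)P(az)\,dz=0$, Minkowski's inequality and \eqref{eq:taylor} yield $\|\E[g_1\mid X_1]\|_{L^2}\le Ca^\eta$. Thus $\E g_1^2\le C(\nu_n+a^{2\eta})$, and \eqref{eq:rate} applies.
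\end{proof}

\subsection{Proof of Proposition~\ref{prop} and Theorem~\ref{th:main}}\label{app:main}

Let $\cX=(X_1,\dots,X_n)$. For $Z=(Z_1,\dots,Z_n)$, define the seminorm
\[
\|Z\|_n=\sup_x\Big|\frac1n\sum_iZ_iI_i(x)\Big|,\qquad\text{so that}\qquad
\Big|\frac1n\sum_iZ_i\Big|\le\|Z\|_n\le\frac1n\sum_i|Z_i|.
\]
Products of such vectors are taken coordinatewise. Put $u_i=\varepsilon_i^2-\sigma^2$ and $\Delta_i=\hat f_i^2-f_i^2$. By Lemma~\ref{lem:kernel}(i), $\max_i|\Delta_i|=o_p(1)$ and $\max_i\hat f_i^2=O_p(1)$.

\medskip\noindent\emph{Step 1: the remainder.}
Since $\sum_jw_{ij}(Y_i-Y_j)=\hat f_i\varepsilon_i+g_i$, identity \eqref{eq:square} gives
\begin{equation}\label{eq:split}
R_i:=A_i-\sigma^2B_i-f_i^2u_i=\Delta_iu_i+2\varepsilon_i\hat f_ig_i+(g_i^2-d_i),
\end{equation}
where $d_i=\sum_jw_{ij}^2\{(Y_i-Y_j)^2-\sigma^2\}$. Given $\cX$, the errors are independent, $\varepsilon_i$ and $u_i$ are centered, $\Delta_i$ and $\hat f_i$ are constants, and $g_i$ is an affine function of $(\varepsilon_j)_{j\ne i}$. Apply Lemma~\ref{lem:max} conditionally, first with $(Z_i,G_i)=(u_i,\Delta_i)$ and then with $(Z_i,G_i)=(\varepsilon_i,\hat f_ig_i)$. Using $\E u_1^2<\infty$ and Lemma~\ref{lem:kernel}(ii), we obtain
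\begin{align}
\E\big[\|\Delta u\|_n^2\mid\cX\big]&\le\frac Cn\,\max_i\Delta_i^2\cdot\frac1n\sum_i\E[u_i^2\mid\cX]=o_p(n^{-1}),\label{eq:b1}\\
\E\big[\|\varepsilon\hat fg\|_n^2\mid\cX\big]&\le\frac{C\sigma^2}n\,\max_i\hat f_i^2\cdot\frac1n\sum_i\E[g_i^2\mid\cX]=o_p(n^{-3/2}).\label{eq:b2}
\end{align}
The third term needs no cancellation. By Lemma~\ref{lem:kernel}(ii) and \eqref{eq:weights},
\begin{equation}\label{eq:b3}
\E\|g^2-d\|_n\le\E g_1^2+\E|d_1|=o(n^{-1/2}).
\end{equation}
Markov's inequality, applied conditionally to the first two terms, now gives
\begin{equation}\label{eq:R}
\|R\|_n=o_p(n^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 2: the centering.}
For integrable $\psi(W)$ we have the Glivenko--Cantelli property
\begin{equation}\label{eq:GC}
\sup_x\Big|\frac1n\sum_i\psi(W_i)I_i(x)-\E[\psi(W)1(X\le x)]\Big|=o_p(1).
\end{equation}
To see this, we may take $\psi\ge0$. Both functions of $x$ are then nondecreasing, and the second is continuous on the compact set $[-\infty,\infty]^q$. The law of large numbers on a finite grid therefore suffices.

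By \eqref{eq:square} and \eqref{eq:weights},
\[
\|B-f^2\|_n\le\max_i|\Delta_i|+\frac1n\sum_{i,j}w_{ij}^2=o_p(1).
\]
Together with \eqref{eq:GC} for $\psi(W)=f^2(X)$, this shows that
\begin{equation}\label{eq:B}
\frac1n\sum_iB_i\xrightarrow{p}\E f^2(X)>0,\qquad \sup_x|\hat r(x)-r(x)|=o_p(1).
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
The average $n^{-1}\sum_if_i^2u_i$ has mean zero and variance $O(n^{-1})$. Proposition~\ref{prop} follows from \eqref{eq:R}, \eqref{eq:B} and
\begin{equation}\label{eq:sigma}
\hat\sigma^2-\sigma^2=\frac{\sum_i(f_i^2u_i+R_i)}{\sum_iB_i}.
\end{equation}
Taking $s=\sigma^2$ in \eqref{eq:center} gives
\begin{equation}\label{eq:final}
\frac{n-2}{n-1}\hat T_n(x)-T_n^0(x)=\frac1n\sum_iR_i\{I_i(x)-\hat r(x)\}+\{r(x)-\hat r(x)\}\frac1n\sum_if_i^2u_i.
\end{equation}
The first term on the right is bounded by $(1+\sup_x|\hat r(x)|)\|R\|_n=o_p(n^{-1/2})$. The second is $o_p(1)O_p(n^{-1/2})$ uniformly in $x$. Since $\sup_x|T_n^0(x)|\le n^{-1}\sum_if_i^2|u_i|=O_p(1)$, removing the factor $(n-2)/(n-1)$ costs only $O_p(n^{-1})$. This proves Theorem~\ref{th:main}. \qed

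\subsection{Proofs of the Remaining Results}\label{app:rest}

The two weak convergence statements use the following standard central limit theorem. It is Theorem~2.11.1 of \citet{vdVW1996}, specialized to the Vapnik--Chervonenkis class of lower orthants.

\begin{quote}
For each $n$, let $(U_{ni},X_i)$, $i\le n$, be independent copies of $(U_n,X)$, where $X$ has density $f$. Assume that $\E[U_n\mid X]=0$, that $\{U_n^2\}$ is uniformly integrable, and that $\E[U_n^2\mid X]\to\gamma(X)$ in $L^1$. Then $n^{-1/2}\sum_iU_{ni}I_i(\cdot)$ converges weakly in $\ell^\infty([-\infty,\infty]^q)$ to a centered Gaussian process with continuous paths and covariance $\E[\gamma(X)1(X\le x)1(X\le z)]$.
\end{quote}

Put $v_i=\E[\varepsilon_i^2\mid X_i]$. Under $H_0$ or $H_{1n}$, this result applies with $U_{ni}=f_i^2(\varepsilon_i^2-v_i)$ and $\gamma=f^4(\mu_4-\sigma^4)$. Subtracting $r(x)$ times the value of the process at $(\infty,\dots,\infty)$, we get
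\begin{equation}\label{eq:clt}
n^{-1/2}\sum_if_i^2(\varepsilon_i^2-v_i)\{I_i(\cdot)-r(\cdot)\}\Rightarrow\mathbb G.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor}]
Under $H_0$ the left side of \eqref{eq:clt} is $n^{1/2}T_n^0$, so Theorem~\ref{th:main} gives $n^{1/2}\hat T_n\Rightarrow\mathbb G$. The limits of the two statistics follow by continuous mapping. For $\widehat{CvM}_n$, note that the empirical distribution of the $X_i$ converges weakly to the law of $X$ almost surely, and that the map $(h,F)\mapsto\int h^2\,dF$ is continuous at every pair with $h$ bounded and continuous.
\end{proof}

For the other theorems, let $s=\sigma^2$ under $H_0$ or $H_{1n}$, and $s=\sigma_*^2$ under $H_1$. Replace $\sigma^2$ by $s$ in $u_i$, $d_i$, $R_i$ and $T_n^0$. Lemma~\ref{lem:kernel}, the limits \eqref{eq:B} and the identities \eqref{eq:split}, \eqref{eq:sigma} and \eqref{eq:final} did not use $H_0$, and they remain valid. Write
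\begin{equation}\label{eq:Rprime}
R_i=R_i'+\Delta_i(v_i-s),\qquad
R_i'=\Delta_i(\varepsilon_i^2-v_i)+2\varepsilon_i\hat f_ig_i+(g_i^2-d_i).
\end{equation}
Bound \eqref{eq:b1} holds with $\varepsilon_i^2-v_i$ in place of $u_i$, and \eqref{eq:b3} is unchanged. In \eqref{eq:b2}, the factor $\sigma^2$ becomes $\max_iv_i\le(\sum_iv_i^2)^{1/2}=O_p(n^{1/2})$, so the bound is still $o_p(n^{-1})$. Bounded multipliers change these three bounds only by a constant, as one sees by conditioning on them as well as on $\cX$. Hence, under each hypothesis,
\begin{equation}\label{eq:Rgen}
\|R'\|_n+\|VR'\|_n=o_p(n^{-1/2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
By \eqref{eq:Rprime} and \eqref{eq:Rgen}, $\|R\|_n=o_p(1)$. Thus \eqref{eq:final} gives $\sup_x|\hat T_n-T_n^0|=o_p(1)$. Since $\E[f_1^2u_1]=0$, property \eqref{eq:GC} gives $\sup_x|T_n^0-T|=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
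Here $v_i-s=n^{-1/2}\pi(X_i)$. Hence $\|R\|_n=o_p(n^{-1/2})$ by \eqref{eq:Rprime} and \eqref{eq:Rgen}, and $n^{-1}\sum_if_i^2u_i=O_p(n^{-1/2})$. Thus \eqref{eq:final} gives $\sup_x|\hat T_n-T_n^0|=o_p(n^{-1/2})$. The process $n^{1/2}T_n^0$ is the left side of \eqref{eq:clt} plus $n^{-1}\sum_if_i^2\pi(X_i)\{I_i(\cdot)-r(\cdot)\}$. By \eqref{eq:GC}, the latter converges uniformly to $\Pi$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:boot}]
The definitions give
\begin{align*}
\frac{n-2}{n-1}\hat T_n^*(x)-T_n^{0*}(x)
={}&\frac1n\sum_iV_i\{R_i-(\hat\sigma^2-s)B_i\}\{I_i(x)-\hat r(x)\}\\
&+\{r(x)-\hat r(x)\}\frac1n\sum_iV_if_i^2u_i.
\end{align*}
The last average has mean zero and variance $O(n^{-1})$, so the second line is uniformly $o_p(n^{-1/2})$. Applying \eqref{eq:wichura} conditionally on the data yields
\[
\|V\Delta(v-s)\|_n=o_p(n^{-1/2}),\qquad \|V\hat f^2\|_n=O_p(n^{-1/2}).
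\]
The first bound and \eqref{eq:Rgen} give $\|VR\|_n=o_p(n^{-1/2})$. The second, with \eqref{eq:square} and \eqref{eq:weights}, gives $\|VB\|_n=O_p(n^{-1/2})$. Under each hypothesis $\hat\sigma^2-s=o_p(1)$ by \eqref{eq:sigma}, so the first line is also uniformly $o_p(n^{-1/2})$. The factor $(n-2)/(n-1)$ is removed as in Section~\ref{app:main}.
\end{proof}

\end{document}
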